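# On the randomized SVD beyond Hilbert–Schmidt operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kressner, Persson, and Uschmajew recently extended the randomized SVD to Hilbert–Schmidt operators and the Nyström approximation to trace class operators. We determine how far these assumptions can be relaxed. We consider algorithms that access an $n\times n$ discretization of a compact operator in a fixed number of adaptive passes of $r$ matrix–vector products each. They must return a matrix of rank $o(n)$ and work for every choice of orthonormal bases of the discretization spaces. With $q+1$ passes alternating between the matrix and its transpose, every operator norm accuracy can be reached with $r$ independent of $n$ if and only if the singular values satisfy $\sum_i\sigma_i^{2q}<\infty$. For every other compact operator we find the exact limit of the minimax error. It equals $\max_i\sigma_i(1+\beta\sigma_i^{2q})^{-1/2}$ when $r/h_n\to\beta<\infty$, where $h_n$ is the squared norm of a monic orthogonal polynomial. For positive semi-definite operators, the same statements hold with $q$ passes. There the limit is attained by a shrinkage method, whereas Nyström approximations require $\sum_i\sigma_i^{2q-1}<\infty$ for a bounded $r$ to suffice. Finally, for every Hilbert–Schmidt operator, the error of the infinite-dimensional randomized SVD is exactly the limiting minimax error of two-pass algorithms with the same $r$.

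**MSC Classes.** 65F55, 68Q17, 68W20, 47B10

## 1 Introduction

The randomized SVD [10] approximates a matrix $A$ in two passes. The first computes $Y=A\Omega$ for a Gaussian matrix $\Omega$ with $r$ columns. The second computes $P_YA$, where $P_Y$ is the orthogonal projector onto the range of $Y$. For a symmetric positive semi-definite (SPSD) matrix, the Nyström approximation [9] needs only one pass.

When the matrix discretizes an operator $\mathcal A$, one would like the block size $r$ to be independent of the mesh. Following work by Boullé and Townsend [4], Kressner, Persson, and Uschmajew [12] showed that this is possible for Hilbert–Schmidt operators without prior information on the singular vectors. Under refinement, the randomized SVD converges to an idealized method that draws the columns of $Y$ from $\mathcal N(0,\mathcal A\mathcal A^*)$. They obtained a corresponding result for the Nyström approximation of trace class operators. Lynch-Davies and Webb [13] treat more general sketch distributions for the same operator classes.

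These classes exclude familiar examples. The single-layer operator on the sphere in $\mathbb R^3$ is not Hilbert–Schmidt, and the Green's operator of the Laplacian is not trace class in dimension two or three. We ask whether a different algorithm could handle such operators, and what the best possible error is when none can.

On the algorithmic side, it is well understood that additional passes compensate for slow singular value decay [10, 14, 17, 18]. Existing optimality results are of two kinds. Witten and Candès [20] and Epperly and Webber [8] obtain sharp bounds for a prescribed approximation formula and a worst-case spectrum. The lower bounds in [1, 11, 16, 22] apply to arbitrary adaptive algorithms, but concern specially constructed matrix ensembles and hold up to constant or logarithmic factors. In the refinement limit, we obtain lower bounds that apply to arbitrary adaptive algorithms, hold for each given operator, and are exact.

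### 1.1 Contribution and outline

All results concern real, square discretizations, a fixed number of passes, outputs of rank $o(n)$, and the worst case over orthonormal bases. Section 2 makes this model precise. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathcal A$. The main results, for the operator norm, are collected in the following table.

| Setting | Passes | Bounded $r$ suffices for every accuracy iff | Otherwise, limit of the minimax error for $r/h_n\to\beta$ |
|---|---|---|---|
| (G) general operator | $q+1$ | $\sum_i\sigma_i^{2q}<\infty$ | $\max_i\sigma_i(1+\beta\sigma_i^{2q})^{-1/2}$ |
| (P) SPSD operator | $q$ | $\sum_i\sigma_i^{2q}<\infty$ | $\max_i\sigma_i(1+\beta\sigma_i^{2q})^{-1/2}$ |
| (N) SPSD operator, Nyström output | $q$ | $\sum_i\sigma_i^{2q-1}<\infty$ | $\max_i\sigma_i(1+\beta\sigma_i^{2q-1})^{-1}$ |

The scale $h_n$ depends on the setting and is explicit in the singular values of the discretization.

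(i) In Section 3, we derive the lower bounds. In particular, no two-pass algorithm improves in the limit on the idealized method of [12], for any Hilbert–Schmidt operator and any $r$ (Theorem 3).

(ii) In Section 4, we show that block Krylov iteration attains the limit in the first row (Theorem 6).

(iii) In Section 5, we establish the limits in the other two rows (Theorems 7 and 8). The optimal method for (P) can need a smaller block size than every Nyström approximation, by a power of $n$.

(iv) In Section 6, we deduce the summability conditions (Theorem 9). For $q=1$, the Hilbert–Schmidt assumption of [12] is thus necessary for all two-pass algorithms. The trace class assumption is necessary for the Nyström approximation. For other one-pass algorithms it can be relaxed to Hilbert–Schmidt, and no further.

(v) Section 7 works out examples.

The sufficiency of the summability conditions is essentially known for (G) and (N) from the power scheme [10], and for (P) with $q=1$ from the generalized Nyström method [15]. Our contributions are their necessity, the exact limits, and the optimal method for (P). The lower bounds use the reduction of adaptive algorithms to block Krylov methods due to Chewi et al. [5]; see also [1, 6]. We prove a version that keeps track of passes.

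## 2 Preliminaries

### 2.1 Compact operators and their discretizations

Let $\mathcal A:H_1\to H_2$ be a nonzero compact operator between real separable infinite-dimensional Hilbert spaces. Let $W_n$ and $Z_n$ be quasi-matrices with $n$ orthonormal columns in $H_1$ and $H_2$, respectively. We set $A_n=Z_n^*\mathcal AW_n$ and assume that
$$\|\mathcal A-Z_nA_nW_n^*\|_{\rm op}\to0$$
as $n\to\infty$, possibly along a subsequence of the integers. The singular values $s_1\ge\dots\ge s_n$ of $A_n$, whose dependence on $n$ we suppress, then satisfy
$$0\le s_i\le\sigma_i,\qquad \lim_{n\to\infty}s_i=\sigma_i\ \text{ for each } i,\qquad \lim_{i\to\infty}\sigma_i=0. \tag{2.1}$$
Nothing else about the discretization will be used.

We write $S=\operatorname{diag}(s_1,\dots,s_n)$ and denote the unit vectors by $e_i$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The symbol $o_P(1)$ denotes a term whose operator norm tends to zero in probability.

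### 2.2 Algorithms with a fixed number of passes

Fix $q\ge1$. In pass $j$, an algorithm chooses $X_j\in\mathbb R^{n\times r}$ as a measurable function of a random seed and all earlier replies. It returns a matrix $\widehat M$ of rank at most $\rho$. Both $r$ and $\rho$ may depend on $n$, and throughout we assume
$$qr\le\rho=o(n).$$
We distinguish three settings.

- **(G)** The input is $M=U^*A_nV$ with $U,V$ orthogonal. There are $q+1$ passes. The reply is $MX_j$ for odd $j$ and $M^*X_j$ for even $j$.
- **(P)** The operator is SPSD, $Z_n=W_n$, and $M=U^*A_nU$ with $U$ orthogonal. There are $q$ passes, with replies $MX_j$.
- **(N)** As in (P), but $\widehat M=MX(X^*MX)^\dagger X^*M$ for some $X$ whose columns lie in the span of the queries.

In each setting, the minimax error is
$$\varepsilon_n(r)=\inf_{\text{algorithms}}\ \sup_{\text{bases}}\ \mathbb E\|M-\widehat M\|_{\rm op}, \tag{2.2}$$
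where the supremum runs over $U,V$ or over $U$. The algorithm may know $\mathcal A$ and $S$.

**Remark 1.** The matrix $M$ represents the same discretization in other orthonormal bases. The supremum therefore expresses the absence of prior information on the singular vectors, as in [12]. For a single complete basis, querying the first few basis vectors would handle every compact operator. For orthogonally invariant methods, which include all methods in Sections 4 and 5, the error distribution is the same in every basis. A rank restriction is needed because $\widehat M=\frac12\sigma_1I$ has error at most $\frac12\sigma_1$ in (P).

### 2.3 Orthogonal polynomials

In (P), let $\mathcal P_j$ be the polynomials of degree at most $j$. In (G), let $\mathcal P_j$ be the span of $x^j,x^{j-2},\dots$, with nonnegative exponents only. In both settings, define
$$h_n=\min\Big\{\sum_{\ell=1}^np(s_\ell)^2:\ p\in\mathcal P_q\text{ monic of degree }q\Big\}. \tag{2.3}$$
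For $q=1$, this is $\|A_n\|_{\rm F}^2$ in (G) and $\|A_n\|_{\rm F}^2-\operatorname{Trace}(A_n)^2/n$ in (P). Setting (N) will be reduced to (G) in Section 5.

Let $\langle\cdot,\cdot\rangle_n$ be the inner product of the measure $\sum_\ell\delta_{s_\ell}$ in (P), and of $\frac12\sum_\ell(\delta_{s_\ell}+\delta_{-s_\ell})$ in (G). Denote its monic orthogonal polynomials by $p_j$, and set $\gamma_j=\|p_j\|_n^2$ and $\pi_j=p_j/\sqrt{\gamma_j}$. In (G), $p_j$ has the parity of $j$. In both settings, $\gamma_0=n$, $\gamma_q=h_n$, and $\mathcal P_j$ is spanned by those $\pi_m$ that it contains.

**Lemma 1.** *Suppose that $\sum_i\sigma_i^{2q}=\infty$. Then $p_0,\dots,p_q$ exist for large $n$. As $n\to\infty$,*
$$\gamma_j\to\infty,\quad p_j\to x^j\ \text{ coefficientwise}\quad(0\le j\le q),\qquad \gamma_j/\gamma_{j-1}\to0\quad(1\le j\le q).$$
*In particular, $h_n\to\infty$ and $h_n=o(n)$.*

*Proof.* Let $\mu_n$ be the minimum of $\|f\|_n$ over polynomials of degree at most $q$ whose coefficient vector has Euclidean norm one. We claim that $\mu_n\to\infty$. Otherwise, a subsequence of minimizers with bounded norms converges to some $f\ne0$, and Fatou's lemma with (2.1) gives $\sum_\ell f(\sigma_\ell)^2<\infty$. But $|f(x)|\ge cx^q$ for some $c>0$ and all small $x\ge0$, which contradicts the assumption.

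It follows that the $p_j$ exist, that $\gamma_j\ge\mu_n^2\to\infty$, and that the coefficients of $\pi_j$ tend to zero. For each fixed $k$,
$$\|x\pi_j\|_n^2\le\sigma_{k+1}^2+k\sigma_1^2\max_{|x|\le\sigma_1}\pi_j(x)^2 .$$
Letting first $n\to\infty$ and then $k\to\infty$ shows that $\|x\pi_j\|_n\to0$.

For $j<q$, the three-term recurrence reads
$$p_{j+1}=(x-a_j)p_j-b_j^2p_{j-1},\qquad a_j^2+b_j^2+b_{j+1}^2=\|x\pi_j\|_n^2,$$
with $b_0=0$ and $b_j^2=\gamma_j/\gamma_{j-1}$. Hence all recurrence coefficients tend to zero, and $p_j\to x^j$ follows by induction. ∎

If, in addition, $r/h_n\to\beta\in[0,\infty)$, then Lemma 1 gives
$$\sqrt r\,\pi_j(x)\to0\quad(j<q),\qquad \sqrt r\,\pi_q(x)\to\sqrt\beta\,x^q, \tag{2.4}$$
uniformly on $[0,\sigma_1]$. We abbreviate
$$E_q(\beta)=\max_i\frac{\sigma_i}{(1+\beta\sigma_i^{2q})^{1/2}}.$$

## 3 Lower bounds for adaptive algorithms

### 3.1 Reduction to Krylov spaces

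Write $\mathcal P_j(S)\Omega$ for the span of the columns of all matrices $p(S)\Omega$ with $p\in\mathcal P_j$. Given independent Gaussian matrices $\Omega_1,\dots,\Omega_q\in\mathbb R^{n\times r}$ and $\Omega_{q+1}\in\mathbb R^{n\times(r+\rho)}$, set
$$K=\sum_{i=1}^q\mathcal P_{q+1-i}(S)\Omega_i,\qquad L=K+\operatorname{range}(\Omega_{q+1}). \tag{3.1}$$

**Lemma 2.** *In (G) and (P),*
$$\varepsilon_n(r)\ge\mathbb E\|(I-P_L)S\|_{\rm op}.$$
*The same holds with the Frobenius norm on the right and in (2.2). In (N),*
$$\varepsilon_n(r)\ge\mathbb E\|(I-P_{K'})S^{1/2}\|_{\rm op}^2,\qquad K'=S^{1/2}\sum_{i=1}^q\mathcal P_{q-i}(S)\Omega_i,$$
*where $\mathcal P_j$ is as in (P).*

*Proof.* We bound the supremum in (2.2) from below by the average over Haar distributed bases. Thus $M=U_1SU_0^*$, where $U_0,U_1$ are independent Haar matrices in (G), and $U_0=U_1$ is a Haar matrix otherwise. Subscripts of $U$, and of the subspaces $J$ below, are read modulo two in (G). In the other settings there is only one $U$ and one $J$. The reply in pass $j$ is $U_jSU_{j-1}^*X_j$.

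We give the algorithm additional information. We maintain a $\sigma$-algebra $\mathcal F$, initially generated by the seed, and $\mathcal F$-measurable subspaces $J_a\subset\mathbb R^n$, initially $\{0\}$, with the following property.

> (∗) The matrices $U_aP_{J_a}$ are $\mathcal F$-measurable. Conditionally on $\mathcal F$, each $U_a$ is uniformly distributed among the orthogonal matrices with this restriction to $J_a$, and $U_0,U_1$ are independent in (G).

We use two operations.

*Extending $J_a$.* Given an $\mathcal F$-measurable subspace $J'\supset J_a$, adjoin $U_aP_{J'}$ to $\mathcal F$ and replace $J_a$ by $J'$.

*Covering a subspace.* Let $\mathcal X$ be an $\mathcal F$-measurable subspace of dimension at most $b$. Choose an $\mathcal F$-measurable matrix $F$ with $\min\{b,n-\dim J_a\}$ orthonormal columns, orthogonal to $U_aJ_a$, such that $\mathcal X\subset U_aJ_a+\operatorname{range}(F)$. Adjoin $U_a^*F$ to $\mathcal F$ and add its range to $J_a$. Afterwards, $\mathcal X\subset U_aJ_a$.

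Both operations condition a uniform distribution on the values of $U_a$ on a larger subspace, so they preserve (∗). Moreover, by (∗), the matrix $U_a^*F$ in the second operation is a uniformly distributed orthonormal frame in $J_a^\perp$. The new subspace therefore has the same conditional distribution as $J_a+\operatorname{range}(\Omega)$ for a fresh $n\times b$ Gaussian matrix $\Omega$.

In pass $j$, we cover $\operatorname{range}(X_j)$ with $a=j-1$ and $b=r$, and then extend $J_j$ to $J_j+SJ_{j-1}$. This makes the reply, and hence the next query, $\mathcal F$-measurable. Whatever the algorithm does, the subspaces thus have the joint distribution generated by
$$J_{j-1}\leftarrow J_{j-1}+\operatorname{range}(\Omega_j),\qquad J_j\leftarrow J_j+SJ_{j-1}.$$
By induction, this recursion gives $J_j=\sum_{i\le j}\mathcal P_{j+1-i}(S)\Omega_i$ after pass $j$. In particular, $J_q$ is distributed as $K$ after pass $q$. In (G), the remaining pass changes $J_q$ only by adding $r$ fresh Gaussian vectors.

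Finally, we cover the range of $\widehat M$ with $a=q$, taking $b=\rho$ in (G) and $b=r+\rho$ in (P). In (G) with even $q$, we first transpose $M$ and $\widehat M$. Now $J_q$ is distributed as $L$, and
$$(I-P_{U_qJ_q})(M-\widehat M)=U_q(I-P_{J_q})SU_{q+1}^* .$$
This proves the first claim in both norms.

In (N), all queries lie in $UJ$ after the covering step of pass $q$. At that point, $J$ is distributed as $\sum_i\mathcal P_{q-i}(S)\Omega_i$. The claim follows from the identity [9]
$$M-MX(X^*MX)^\dagger X^*M=M^{1/2}(I-P_{M^{1/2}X})M^{1/2}, \tag{3.2}$$
because the right-hand side has norm $\|(I-P_{M^{1/2}X})M^{1/2}\|_{\rm op}^2$. ∎

The last block in (3.1) has little effect. Given $K$, the matrix $P_L-P_K$ projects onto a uniformly distributed subspace of $K^\perp$ of dimension at most $r+\rho$. If $\dim K\le\kappa<n$, it follows that
$$\mathbb E\|(P_L-P_K)x\|^2\le\frac{r+\rho}{n-\kappa}\|x\|^2\qquad\text{for every fixed }x\in\mathbb R^n. \tag{3.3}$$

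### 3.2 Hilbert–Schmidt operators

**Theorem 3.** *Let $\mathcal A$ be Hilbert–Schmidt, and consider (G) with two passes and fixed $r$. Let $\widehat{\mathcal A}=P_Y\mathcal A$, where $Y$ has $r$ independent $\mathcal N(0,\mathcal A\mathcal A^*)$ columns. Then*
$$\lim_{n\to\infty}\varepsilon_n(r)=\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_{\rm op}.$$
*The same holds for the Hilbert–Schmidt norm if (2.2) is defined with the Frobenius norm.*

*Proof.* Here $K=\operatorname{range}(S\Omega_1)$. In either norm, the randomized SVD has expected error $\delta_n=\mathbb E\|(I-P_K)S\|$ in every basis. Lemma 2, together with (3.3) applied to the columns of $S$, gives
$$\delta_n-\Big(\frac{r+\rho}{n-r}\Big)^{1/2}\|\mathcal A\|_{\rm HS}\le\varepsilon_n(r)\le\delta_n .$$

It remains to identify the limit of $\delta_n$. If $\mathcal A$ has rank less than $r$, both $\delta_n$ and the claimed limit vanish. Otherwise, take $\Omega_1$ to be the first $n$ rows of one infinite Gaussian array $\Omega$, and let $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2,\dots)$. By (2.1) and dominated convergence, $S\to\Sigma$ and, almost surely, $S\Omega_1\to\Sigma\Omega$ in the Hilbert–Schmidt norm. Since $\Sigma\Omega$ has full column rank almost surely, the projectors converge in norm. Hence $\delta_n\to\mathbb E\|(I-P_{\Sigma\Omega})\Sigma\|=\mathbb E\|\mathcal A-\widehat{\mathcal A}\|$. ∎

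### 3.3 Operators with slowly decaying singular values

The next proof represents $K$ in terms of the orthonormal polynomials $\pi_j$. By (2.4), only the block of highest degree then carries information on the leading singular vectors.

**Lemma 4.** *Consider (G) or (P). If $\sum_i\sigma_i^{2q}=\infty$ and $r/h_n\to\beta\in[0,\infty)$, then*
$$\liminf_{n\to\infty}\mathbb E\|(I-P_L)S\|_{\rm op}\ge E_q(\beta).$$

*Proof.* Fix $i$. We have $\|(I-P_L)S\|_{\rm op}\ge s_i\operatorname{dist}(e_i,L)$ and $\dim K\le q(q+1)r=o(n)$. By (3.3), it suffices to prove
$$\liminf_{n\to\infty}\mathbb E\operatorname{dist}(e_i,K)\ge(1+\beta\sigma_i^{2q})^{-1/2}. \tag{3.4}$$

Let $\Gamma=[\Omega_1,\dots,\Omega_q]$. The space $K$ is the range of
$$\Psi=[\pi_0(S)\Gamma_0,\ \dots,\ \pi_q(S)\Gamma_q],$$
where $\Gamma_j$ collects those $\Omega_m$, $m\le q$, for which $\pi_j\in\mathcal P_{q+1-m}$. Each $\Gamma_j$ has at most $qr$ columns, and $\Gamma_q=\Omega_1$. Denote the rows of $\Psi$ by $\psi_\ell^*$. By (2.4),
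$$\mathbb E\|\psi_i\|^2\to\beta\sigma_i^{2q}. \tag{3.5}$$

Fix $k\ge i$ and set $\Delta=\|\sum_{\ell>k}\psi_\ell\psi_\ell^*-I\|_{\rm op}$. Block $(j,m)$ of the sum is the submatrix $\Gamma_j^*D\Gamma_m$ of $\Gamma^*D\Gamma$, where $D$ is diagonal with entries $\pi_j(s_\ell)\pi_m(s_\ell)$ for $\ell>k$ and zero otherwise.

We first compute its mean. In (G) with $j-m$ odd, $\Gamma_j$ and $\Gamma_m$ share no column, so the mean is zero. In all other cases, orthonormality and Lemma 1 give
$$\operatorname{Trace}(D)=\delta_{jm}-\sum_{\ell\le k}\pi_j(s_\ell)\pi_m(s_\ell)=\delta_{jm}+o(1).$$
Thus the mean of $\sum_{\ell>k}\psi_\ell\psi_\ell^*$ differs from $I$ by $o(1)$ in norm.

To bound the fluctuations, let
$$\theta=\sqrt r\max_{j\le q}\ \max_{0\le x\le\sigma_{k+1}}|\pi_j(x)|.$$
By (2.4), $\theta\to\theta_k:=\sqrt\beta\,\sigma_{k+1}^q$. Since $\sum_\ell\pi_m(s_\ell)^2=1$, we have $\sqrt r\|D\|_{\rm F}\le\theta$ and $r\|D\|_{\rm op}\le\theta^2$. Lemma 10 in the appendix, applied to each block, yields
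$$\limsup_{n\to\infty}\mathbb E\Delta\le C_q(\theta_k+\theta_k^2), \tag{3.6}$$
with $C_q$ depending only on $q$.

Every $z=\Psi c\in K$ satisfies $z_i^2\le\|\psi_i\|^2\|c\|^2$ and $\sum_{\ell\ne i}z_\ell^2\ge(1-\Delta)\|c\|^2$. If $\Delta<1$, this gives
$$\operatorname{dist}(e_i,K)^2=1-\max_{0\ne z\in K}\frac{z_i^2}{\|z\|^2}\ge\frac{1-\Delta}{1-\Delta+\|\psi_i\|^2}\ge\frac1{1+\|\psi_i\|^2}-\Delta .$$
The resulting inequality is trivial for $\Delta\ge1$. Taking square roots and applying Jensen's inequality, we obtain
$$\mathbb E\operatorname{dist}(e_i,K)\ge(1+\mathbb E\|\psi_i\|^2)^{-1/2}-(\mathbb E\Delta)^{1/2}.$$
Now (3.4) follows from (3.5) and (3.6) by letting first $n\to\infty$ and then $k\to\infty$. ∎

## 4 Block Krylov iteration

### 4.1 Algorithm

In (G), block Krylov iteration [14, 18] starts from a Gaussian matrix $\Omega\in\mathbb R^{n\times r}$ and computes
$$M\Omega,\quad M^*M\Omega,\quad MM^*M\Omega,\quad\dots$$
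in $q+1$ passes. Let $P$ project onto the span of the blocks of degree $q,q-2,\dots$ in this sequence, where $\Omega$ has degree zero. The method returns $PM$ for odd $q$ and $MP$ for even $q$. All required products have been computed, and the rank is at most $qr$. For $q=1$, this is the randomized SVD.

By orthogonal invariance, the error is distributed in every basis as
$$\|(I-P_{\mathcal P_q(S)\Omega})S\|_{\rm op}. \tag{4.1}$$

### 4.2 Analysis

The space in (4.1) contains the range of $p_q(S)\Omega$. The following description of this matrix will also be used in Section 5.

**Lemma 5.** *Consider (G) or (P). Suppose that $\sum_i\sigma_i^{2q}=\infty$ and $r/h_n\to\beta\in(0,\infty)$. Let $Y=p_q(S)\Omega/\sqrt r$ and fix $k$. For large $n$, there are a random orthogonal matrix $O$ and random orthonormal vectors $f_1,\dots,f_k$, orthogonal to $e_1,\dots,e_k$, with the following properties. Write $YO=[X,X']$, where $X$ has $k$ columns, and set*
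$$w_i=\frac{\sqrt\beta\,\sigma_i^qe_i+f_i}{(1+\beta\sigma_i^{2q})^{1/2}}.$$

(a) *The $i$th column of $X$ equals $(\sigma_i^{2q}+\beta^{-1})^{1/2}w_i+o_P(1)$.*

(b) *$X^*X'=o_P(1)$.*

(c) *$\limsup_n\mathbb E\,(\|X'\|_{\rm op}^2-\beta^{-1})_+\le C\sigma_{k+1}^{2q}$ for an absolute constant $C$.*

*Moreover, $\mathbb P\big(\|(I-P_Y)S\|_{\rm op}>E_q(\beta)+\eta\big)\to0$ for every $\eta>0$.*

*Proof.* Note that $r\to\infty$. Split $p_q(S)=\operatorname{diag}(B_0,B)$ after the first $k$ rows. By Lemma 1,
$$B_0\to\operatorname{diag}(\sigma_1^q,\dots,\sigma_k^q),\qquad \|B\|_{\rm F}^2/r\to\beta^{-1},\qquad \limsup_n\|B\|_{\rm op}\le\sigma_{k+1}^q .$$
For each fixed $m$, we also have $\sum_\ell p_q(s_\ell)^4\le O(1)+(\sigma_{m+1}^{2q}+o(1))h_n$. Since $m$ is arbitrary, $\|B^2\|_{\rm F}^2=o(r)$.

Let $R$ consist of the first $k$ rows of $\Omega$. Choose $O$ as a function of $R$, with first $k$ columns $R^*(RR^*)^{-1/2}$. Then
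$$X=\begin{bmatrix}B_0(RR^*/r)^{1/2}\\ BG/\sqrt r\end{bmatrix},\qquad X'=\begin{bmatrix}0\\ BG'/\sqrt r\end{bmatrix},$$
where $G,G'$ are independent Gaussian matrices with $k$ and $r-k$ columns.

The law of large numbers gives $RR^*/r=I+o_P(1)$, and Lemma 10 gives $G^*B^2G/r=\beta^{-1}I+o_P(1)$. Taking the $f_i$ from the polar factor of $BG$ proves (a). Part (b) follows from
$$\mathbb E\|X^*X'\|_{\rm F}^2=k(r-k)\|B^2\|_{\rm F}^2/r^2\to0.$$
Part (c) follows from Lemma 10, which gives
$$\mathbb E\big\|X'^*X'-r^{-1}\|B\|_{\rm F}^2\,I\big\|_{\rm op}\le C\big(\|B^2\|_{\rm F}/\sqrt r+\|B\|_{\rm op}^2\big).$$

By (a), $P_X=\sum_{i\le k}w_iw_i^*+o_P(1)$. The planes $\operatorname{span}\{e_i,f_i\}$ are mutually orthogonal, and the angle between $e_i$ and $w_i$ has sine $(1+\beta\sigma_i^{2q})^{-1/2}$. Therefore,
$$\|(I-P_Y)S\|_{\rm op}\le\|(I-P_X)S\|_{\rm op}\le E_q(\beta)+\sigma_{k+1}+o_P(1).$$
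As $k$ is arbitrary, the last claim follows. ∎

**Theorem 6.** *Consider (G) with $\sum_i\sigma_i^{2q}=\infty$. If $r/h_n\to\beta\in[0,\infty)$, then*
$$\lim_{n\to\infty}\varepsilon_n(r)=\max_i\frac{\sigma_i}{(1+\beta\sigma_i^{2q})^{1/2}},$$
*and the expected error of block Krylov iteration has the same limit.*

*Proof.* Lemmas 2 and 4 give the lower bound. The error (4.1) never exceeds $\sigma_1=E_q(0)$, which settles the case $\beta=0$. For $\beta>0$, this bound and the last claim of Lemma 5 show that the limit superior of its expectation is at most $E_q(\beta)$. ∎

## 5 Positive semi-definite operators

### 5.1 Nyström approximation

In (N), define
$$h_n=\min\Big\{\sum_{\ell=1}^ns_\ell\,p(s_\ell)^2:\ p\text{ monic of degree }q-1\Big\}. \tag{5.1}$$
For $q=1$, this is $\operatorname{Trace}(A_n)$.

**Theorem 7.** *Consider (N) with $\sum_i\sigma_i^{2q-1}=\infty$. Then $h_n\to\infty$ and $h_n=o(n)$. If $r/h_n\to\beta\in[0,\infty)$, then*
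$$\lim_{n\to\infty}\varepsilon_n(r)=\max_i\frac{\sigma_i}{1+\beta\sigma_i^{2q-1}} .$$
*The limit is attained by the Nyström approximation with $X=[\Omega,M\Omega,\dots,M^{q-1}\Omega]$ and Gaussian $\Omega$.*

*Proof.* The numbers $s_i^{1/2}$ and $\sigma_i^{1/2}$ satisfy (2.1). We apply the results for (G) to them, with $2q-1$ in place of $q$. Then (2.3) becomes (5.1), so Lemma 1 gives the claims on $h_n$. The asserted limit is the square of the corresponding quantity $E_{2q-1}(\beta)$.

The space $K'$ of Lemma 2 is generated by odd polynomials in $S^{1/2}$ of degree at most $2(q-i)+1$, applied to $\Omega_i$. After relabeling $\Omega_i$ as $\Omega_{2i-1}$, it is contained in the corresponding space $L$. Lemma 4 and Jensen's inequality give the lower bound.

By (3.2), the error of the stated method is distributed as the square of the corresponding expression (4.1). It is at most $\sigma_1$, and Lemma 5 gives the upper bound as in the proof of Theorem 6. ∎

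### 5.2 An optimal algorithm

Lemma 5 shows that the trailing eigenvalues of $M$ shift the leading eigenvalues of $YY^*$ by approximately $\beta^{-1}$. Algorithm 1 estimates this shift, removes it, and takes a root. Debiasing eigenvalues in this way is familiar from high-dimensional principal component analysis [21], and it is optimal for the operator norm in the spiked covariance model [7].

> **Algorithm 1** (Low-rank approximation of an SPSD matrix by shrinkage)
>
> **Input:** SPSD matrix $M\in\mathbb R^{n\times n}$, number of passes $q$, block size $r$.
> **Output:** SPSD approximation $\widehat M$ of rank at most $r$.
>
> 1. Draw a Gaussian matrix $\Omega\in\mathbb R^{n\times r}$ and compute $M\Omega,\dots,M^q\Omega$.
> 2. Find a monic polynomial $\widehat p$ of degree $q$ minimizing $\|\widehat p(M)\Omega\|_{\rm F}$. Set $\widehat Y=\widehat p(M)\Omega/\sqrt r$.
> 3. Compute the singular values $y_j$ and the left singular vectors $Q\in\mathbb R^{n\times r}$ of $\widehat Y$. Set $\tau=(y_1^2+\dots+y_r^2)/r$.
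> 4. Return $\widehat M=Q\operatorname{diag}\big((y_j^2-\tau)_+^{1/(2q)}\big)Q^*$.

Step 2 is a least squares problem with $q$ unknowns. The algorithm needs no knowledge of the spectrum.

**Theorem 8.** *Consider (P) with $\sum_i\sigma_i^{2q}=\infty$ and $h_n$ from (2.3). If $r/h_n\to\beta\in[0,\infty)$, then*
$$\lim_{n\to\infty}\varepsilon_n(r)=E_q(\beta).$$
*If $\beta>0$, then for every $\eta>0$ the error of Algorithm 1 is at most $E_q(\beta)+\eta$ with probability tending to one.*

*Proof.* Lemmas 2 and 4 give the lower bound, and the zero matrix attains it for $\beta=0$. Let $\beta>0$. By orthogonal invariance, we may take $M=S$.

We first compare $\widehat Y$ with $Y=p_q(S)\Omega/\sqrt r$. For $j,m\le q$, the random variable $r^{-1}\operatorname{Trace}(\Omega^*\pi_j(S)\pi_m(S)\Omega)$ has mean $\delta_{jm}$ and variance
$$\frac2r\sum_\ell\pi_j(s_\ell)^2\pi_m(s_\ell)^2\le\frac2r.$$
In the basis $\pi_0,\dots,\pi_q$, the Gram matrix of the least squares problem in Step 2 therefore tends to the identity in probability. Consequently,
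$$\widehat p=\sqrt{h_n}\Big(\pi_q+\sum_{j<q}c_j\pi_j\Big),\qquad c_j=o_P(1),\qquad \tau=\frac{h_n}r(1+o_P(1))=\beta^{-1}+o_P(1).$$
By (2.4) and Lemma 10, each $\|\pi_j(S)\Omega\|_{\rm op}$ is bounded in probability. Hence $\|Y\|_{\rm op}$ is bounded in probability and $\widehat Y=Y+o_P(1)$.

Fix $k$ and use the notation of Lemma 5. Let $\Pi=I-\sum_{i\le k}w_iw_i^*$. Parts (a) and (b) give $X'=\Pi X'+o_P(1)$, and so
$$\widehat Y\widehat Y^*-\tau I=\sum_{i\le k}\sigma_i^{2q}w_iw_i^*+\Pi\,(X'X'^*-\beta^{-1}I)\,\Pi+o_P(1). \tag{5.2}$$
The two main terms act on orthogonal subspaces.

The output $\widehat M$ is obtained by applying $g(x)=x_+^{1/(2q)}$ to the left-hand side of (5.2). Polynomial approximation shows that $g$ is uniformly continuous on symmetric matrices of bounded norm, with a modulus independent of the dimension. Thus
$$\Big\|\widehat M-\sum_{i\le k}\sigma_iw_iw_i^*\Big\|_{\rm op}\le\xi+o_P(1),\qquad \xi=(\|X'\|_{\rm op}^2-\beta^{-1})_+^{1/(2q)}.$$
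The matrices $e_ie_i^*-w_iw_i^*$ act on mutually orthogonal planes and have norms $(1+\beta\sigma_i^{2q})^{-1/2}$. It follows that
$$\|S-\widehat M\|_{\rm op}\le E_q(\beta)+\sigma_{k+1}+\xi+o_P(1).$$
By part (c), $\limsup_n\mathbb E\xi^{2q}\le C\sigma_{k+1}^{2q}$. Markov's inequality and $k\to\infty$ prove the claim on Algorithm 1.

To bound $\varepsilon_n(r)$, replace $\widehat M$ by zero whenever $\|\widehat M\|_{\rm op}>3\sigma_1$. This happens with probability tending to zero, and the modified method always has error at most $4\sigma_1$. The limit superior of its expected error is therefore at most $E_q(\beta)$. ∎

## 6 Mesh-independent approximation

**Theorem 9.** *Let $\nu=2q$ in (G) and (P), and $\nu=2q-1$ in (N). Assume the model of Section 2.2.*

(a) *If $\sum_i\sigma_i^\nu<\infty$, then for all $n$ and $r$,*
$$\varepsilon_n(r)\le(2/r)^{1/(2\nu)}\Big(\sum_i\sigma_i^\nu\Big)^{1/\nu}.$$

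(b) *If $\sum_i\sigma_i^\nu=\infty$, then $\varepsilon_n(r)\to\sigma_1$ whenever $r=o(h_n)$, and in particular for every fixed $r$. Moreover, $\varepsilon_n(r)\to0$ if and only if $r/h_n\to\infty$.*

*Proof.* For (a), let $Y=S^{\nu/2}\Omega/\sqrt r$ and $\delta=\|YY^*-S^\nu\|_{\rm op}$. Computing Gaussian fourth moments gives
$$\mathbb E\delta^2\le\mathbb E\|YY^*-S^\nu\|_{\rm F}^2=\frac{\operatorname{Trace}(S^\nu)^2+\operatorname{Trace}(S^{2\nu})}r\le\frac2r\Big(\sum_i\sigma_i^\nu\Big)^2 .$$
By Jensen's inequality, it suffices to find a method with error at most $\delta^{1/\nu}$ in each setting.

A unit vector $x\perp\operatorname{range}(Y)$ satisfies $\langle x,S^\nu x\rangle\le\delta$. In (G), this implies $\|Sx\|^\nu\le\delta$, which bounds (4.1). In (N), it implies $\langle x,Sx\rangle^\nu\le\delta$, which bounds the error of the method in Theorem 7 by (3.2). In (P), we return $(M^q\Omega\Omega^*M^q/r)^{1/\nu}$ and use the inequality
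$$\|B_1^t-B_2^t\|_{\rm op}\le\|B_1-B_2\|_{\rm op}^t$$
for SPSD matrices and $0<t\le1$ [2, Theorem X.1.1].

The first claim in (b) is the case $\beta=0$ of Theorems 6–8. The limits in those theorems are positive for finite $\beta$ and tend to zero as $\beta\to\infty$. The second claim follows by passing to subsequences and using that $\varepsilon_n(r)$ is nonincreasing in $r$. ∎

Since the zero matrix has error at most $\sigma_1$, there is no intermediate behavior. For a fixed number of passes, a mesh-independent block size either reaches every accuracy or, in the limit, gains nothing over returning zero.

**Remark 2.** An algorithm that performs $t$ products with $M$ or $M^*$ in any adaptive order can be simulated in (G) with $2t$ passes and $r=1$. Hence, in our model, a bounded total number of products improves on the zero matrix in the limit if and only if $\sum_i\sigma_i^\nu<\infty$ for some finite $\nu$.

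## 7 Examples

**Single-layer operator.** The operator with kernel $(4\pi|x-y|)^{-1}$ on the unit sphere in $\mathbb R^3$ has eigenvalues $1/(2l+1)$ with multiplicity $2l+1$, for $l\ge0$. Discretize it by the spherical harmonics of degree less than $\sqrt n$, where $n$ is a square, and take $q=1$. Then $h_n=\frac14\log n+O(1)$ in (G) and (P), while $h_n=\sqrt n$ in (N).

A limiting error of $\epsilon\in(0,1)$ therefore requires, and is achieved with,
$$r\sim\tfrac14(\epsilon^{-2}-1)\log n\quad\text{in (G) and (P)},\qquad r\sim(\epsilon^{-1}-1)\sqrt n\quad\text{in (N)}.$$
In one pass, Algorithm 1 matches the two-pass randomized SVD and needs exponentially fewer vectors than the Nyström approximation.

**Green's operators.** For the Dirichlet Laplacian on a smooth bounded domain in $\mathbb R^d$, Weyl's law gives $\sigma_i\asymp i^{-2/d}$. Mesh-independent approximation is possible exactly when $q>d/4$ in (G) and (P), and exactly when $q>(d+2)/4$ in (N). For $d=2,3$, one pass suffices, but the error of every one-pass Nyström approximation with bounded $r$ tends to $\sigma_1$. For $d\ge4$, every two-pass algorithm in (G) fails in the same way.

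**Algebraic decay.** Let $s_i=\sigma_i=i^{-\alpha}$ for $i\le n$, with $0<2q\alpha<1$. We have $\sum_{\ell\le n}s_\ell^j\sim n^{1-j\alpha}/(1-j\alpha)$ for $j\le2q$. Let $\mathcal J$ be the set of exponents $j<q$ that occur in $\mathcal P_q$. After rescaling, (2.3) converges to the squared distance in $L^2(0,1)$ from $t^{-q\alpha}$ to the span of $t^{-j\alpha}$, $j\in\mathcal J$. The classical Müntz distance formula [3, Section 4.2] gives
$$h_n\sim\frac{n^{1-2q\alpha}}{1-2q\alpha}\prod_{j\in\mathcal J}\Big(\frac{(q-j)\alpha}{1-(q+j)\alpha}\Big)^2$$
in (G) and (P). Replacing $(\alpha,q)$ by $(\alpha/2,2q-1)$ in the formula for (G) shows that $h_n\asymp n^{1-(2q-1)\alpha}$ in (N). For any fixed accuracy $\epsilon\in(0,1)$, Nyström approximations thus need a block size larger by a factor of order $n^\alpha$.

## 8 Conclusions

We have identified the compact operators that admit mesh-independent low-rank approximation in a given number of passes, without prior information on the bases. For all other compact operators, we have computed the limiting minimax error in the operator norm. In this model, the infinite-dimensional randomized SVD of [12] can be improved neither in its assumption nor in its expected error. The Nyström approximation can be improved, and Algorithm 1 is asymptotically optimal for the SPSD operators covered by Theorem 8.

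Our limits come without convergence rates. They also measure cost by the block size, so they determine the optimal total number of products only up to a factor equal to the number of passes. The exact constant for the total number, and the behavior when $q$ grows with $n$, are not settled here.

## A Gaussian quadratic forms

The following estimate is standard.

**Lemma 10.** *There is an absolute constant $C$ such that, for every real diagonal matrix $D$ and every Gaussian matrix $\Gamma$ of compatible size with $N$ columns,*
$$\mathbb E\|\Gamma^*D\Gamma-\operatorname{Trace}(D)I\|_{\rm op}\le C\big(\sqrt N\,\|D\|_{\rm F}+N\|D\|_{\rm op}\big).$$

*Proof.* The norm is at most twice the largest modulus of the quadratic form on a $\frac14$-net of the unit sphere, and such a net exists with at most $9^N$ points [19, Chapter 4]. At each point, the quadratic form is distributed as $\sum_\ell D_{\ell\ell}(g_\ell^2-1)$ with independent standard normal $g_\ell$. By Bernstein's inequality [19, Theorem 2.8.2], its modulus exceeds $C'(\sqrt t\,\|D\|_{\rm F}+t\|D\|_{\rm op})$ with probability at most $2e^{-t}$, for an absolute constant $C'$. Take a union bound with $t=N\log9+u$ and integrate over $u\ge0$. ∎
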